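# Exponential Convergence of Sample Average Approximations for Stochastic Absolute Value Equations: A Necessary and Sufficient Condition under Finite Second Moments

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when the sample average approximation of the expected residual minimization problem for stochastic absolute value equations converges exponentially. The only standing assumption is that the data have finite second moments. Exponential convergence holds if and only if a relative entropy $I(\varepsilon)$ is positive for every tolerance $\varepsilon$; otherwise no consistent method converges exponentially. We also study the exponents below a positive threshold, which is infinite when the data have a density. In this range, and for all but countably many $\varepsilon$, discarding samples with very large matrices attains the best possible exponent $I(\varepsilon)$. Without discarding, at least the fraction $p/(p+n)$ of this exponent is retained when the matrices have a finite moment of order $p\ge2$. This fraction is sharp in every dimension $n\ge2$. For sub-Gaussian matrices, the criterion reduces to tail conditions on $2n$ scalar random variables.

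**Keywords** Stochastic absolute value equations · Expected residual minimization · Sample average approximation · Large deviations · Heavy tails

## 1 Introduction

The absolute value equation $Ax+B|x|=b$, with $A,B\in\Re^{n\times n}$ and $b\in\Re^n$, includes the linear complementarity problem [14]. With random data on a probability space $(\Omega,\mathcal F,P)$, it becomes the stochastic absolute value equation (SAVE) [6, 18]

$$F(x,\omega):=A(\omega)x+B(\omega)|x|-b(\omega)=0. \tag{1}$$

One vector rarely solves (1) for every $\omega$. Following the approach of Chen and Fukushima [3] to complementarity problems (see also [8]), one therefore considers the expected residual minimization (ERM) problem

$$\min_{x\in\Re^n}\Theta(x):=\mathbb E[\|F(x,\omega)\|^2]. \tag{2}$$

Put $\Delta(x):=\Theta(x)-\inf\Theta$, and let $x^N$ solve the sample average approximation (SAA) of (2) with $N$ independent samples. Tang and Zhou [18, Theorems 4 and 5] obtained the estimate

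$$\mathrm{Prob}\{\Delta(x^N)\ge\varepsilon\}\le D(\varepsilon)e^{-\beta(\varepsilon)N}\qquad(\varepsilon>0) \tag{3}$$

with positive constants $D(\varepsilon),\beta(\varepsilon)$. They assume continuous data, a compact support and an $R_0$ pair, that is, a realization $\bar\omega$ for which $A(\bar\omega)x+B(\bar\omega)|x|=0$ forces $x=0$. They ask how many samples are needed when the distribution is unknown or is not sub-Gaussian.

The general theory offers sufficient conditions. Kaniovski et al. [11] and Shapiro and Xu [17] use exponential moments. Van Erven et al. [19] and Grünwald and Mehta [10] show that one-sided conditions on the excess loss can be enough. Zekhnini et al. [21] treat regularized nonconvex losses with sub-Gaussian increments. For heavy tails, Lacker [13] obtains polynomial rates, and Oliveira and Thompson [15] obtain inequalities on compact sets in terms of empirical moments. In statistics, the entropy limit on error exponents is due to Bahadur [2], and exponents of M-estimators are studied in [1, 12]. Yang and Yuan [20] show that truncation can improve the local minimax regret of SAA for linear objectives.

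Our aim is to characterize (3), assuming only finite second moments. The objective may be nonconvex and its solution set may be unbounded. The results use an entropy $I(\varepsilon)$ and a threshold $r_0\in(0,\infty]$, both defined in Sect. 3.

(i) Estimate (3) holds if and only if $I(\varepsilon)>0$ for all $\varepsilon>0$. If it fails for SAA, it fails for every consistent method (Theorem 3).

(ii) Suppose that $I(\varepsilon)<r_0$ and that $I$ is left-continuous at $\varepsilon$. A trimmed SAA, which uses no knowledge of $P$, then has exponent exactly $I(\varepsilon)$, and no consistent method has a larger one (Theorem 2).

(iii) At such $\varepsilon$, ordinary SAA has exponent at least $\frac{p}{p+n}I(\varepsilon)$ if $A$ and $B$ have a finite moment of order $p\ge2$. For $n\ge2$ this factor cannot be increased (Theorems 2 and 4).

(iv) For sub-Gaussian $A$ and $B$, the criterion becomes an explicit condition on $2n$ scalar variables. If it holds and these variables have finite variances, the exponent is at least a constant multiple of $\min\{\varepsilon,1\}$ (Theorem 5).

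Section 2 introduces the approximations. Section 3 contains the main results, and Sect. 4 the sharpness example. Section 5 treats sub-Gaussian matrices, and Sect. 6 concludes.

## 2 ERM Formulation and Its Approximations

Write $g(\omega):=\|A(\omega)\|+\|B(\omega)\|$ and $f_x(\omega):=\|F(x,\omega)\|^2$. Norms are Euclidean or spectral. The following assumption is in force throughout.

**Assumption A** The maps $A,B,b$ are measurable and $\mathbb E[(g+\|b\|)^2]<\infty$.

Since $\|F(y,\omega)-F(z,\omega)\|\le g(\omega)\|y-z\|$, there is a constant $L$ with

$$|\Theta(y)-\Theta(z)|\le L(1+\|y\|+\|z\|)\|y-z\|. \tag{4}$$

Let $x^\pm:=(|x|\pm x)/2$, $u(x):=(x^+,x^-)\in\Re^{2n}_+$ and $J(x):=\{j:u_j(x)>0\}$. If $c_1,\dots,c_{2n}$ are the columns of $[B+A,\ B-A]$, then

$$F(x,\omega)=\sum_{j=1}^{2n}u_j(x)c_j(\omega)-b(\omega). \tag{5}$$

The almost sure linear relations among the $c_j$ form a finite-dimensional space. After removing one null set, we may assume that they hold for every $\omega$. Define the closed cone

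$$X:=\{x\in\Re^n:\ (c_j)_{j\in J(x)}\text{ is linearly independent in }L^2(P;\Re^n)\}.$$

There are finitely many index sets, so some $\mu>0$ satisfies

$$\mathbb E\Big\|\sum_{j\in J(x)}w_jc_j\Big\|^2\ge\mu\sum_{j\in J(x)}w_j^2\qquad(x\in X,\ w\in\Re^{2n}). \tag{6}$$

**Lemma 1** *For every $x$ there is $x'\in X$ with $F(x',\cdot)=F(x,\cdot)$. The function $\Theta$ attains its minimum and has finitely many minimizers in $X$. There is $\kappa>0$ such that*

$$(1+\|x\|)^2\le\kappa(1+\Delta(x))\qquad(x\in X). \tag{7}$$

*Proof* By Carathéodory's theorem for cones, $\sum_ju_j(x)c_j$ is a nonnegative combination of an independent subfamily of $(c_j)_{j\in J(x)}$. The coefficient vector is supported in $J(x)$, so it equals $u(x')$ for some $x'\in X$.

By (6), $\sqrt{\Theta(x)}\ge\sqrt\mu\,\|x\|-\sqrt{\Theta(0)}$ on $X$. This gives attainment and (7). Finally, $\Theta$ is strictly convex on each set $\{x:J(x)=J\}$ contained in $X$, so each such set contains at most one minimizer. □

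Attainment also follows from the Frank–Wolfe theorem [9], applied on each orthant.

For independent samples $\omega^1,\dots,\omega^N$ and $R\in(0,\infty]$, put

$$\Theta_{N,R}(x):=\frac1N\sum_{i=1}^Nf_x(\omega^i)\,1\{g(\omega^i)\le R\},\qquad \Theta_N:=\Theta_{N,\infty}.$$

These functions have minimizers, by Lemma 1 applied to the empirical data. Let $x^N$ minimize $\Theta_N$, and let $\hat x^N$ minimize $\Theta_{N,N}$. We call $\hat x^N$ the *trimmed* SAA solution. Measurable choices exist [16, Theorem 14.37], and all results hold for every such choice.

Let $\mathcal Q$ be the set of probability measures $Q\ll P$ under which Assumption A holds, and put $\Theta_Q(x):=\mathbb E_Qf_x$.

**Definition 1** A *method* is a sequence of measurable maps $T_N:\Omega^N\to\Re^n$. It is *consistent* if, for every $Q\in\mathcal Q$, we have $\Theta_Q(T_N)\to\min\Theta_Q$ in probability when the samples are drawn from $Q$. It *converges exponentially* if (3) holds under $P$ with $T_N$ in place of $x^N$.

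**Theorem 1** *Both $x^N$ and $\hat x^N$ are consistent.*

*Proof* It suffices to treat $Q=P$, since only Assumption A is used. By (5) and the strong law of large numbers,

$$|\Theta_N(x)-\Theta(x)|\le\delta_N(1+\|x\|)^2\quad\text{for all }x,\qquad \delta_N\to0\ \text{ w.p.1}. \tag{8}$$

Compare a minimizer $x\in X$ of $\Theta_N$ with a minimizer of $\Theta$ in $X$. By (7), $\Delta(x)\le\kappa\delta_N(2+\Delta(x))$. By Lemma 1, the same inequality holds for every minimizer of $\Theta_N$, so their errors tend to zero uniformly. Since $\max_{i\le N}g(\omega^i)/N\to0$ w.p.1, eventually $\Theta_{N,N}=\Theta_N$. □

## 3 Exponential Convergence under Finite Second Moments

Let $H(Q):=\mathbb E_Q\log(dQ/dP)$ be the relative entropy, and define

$$I(\varepsilon):=\inf\{H(Q):\ Q\in\mathcal Q,\ \Theta_Q\text{ has a minimizer }x\text{ with }\Delta(x)>\varepsilon\},$$

with $\inf\emptyset=\infty$. This is the least entropy needed to make a poor point optimal. The function $I$ is nondecreasing, so it equals its left limit $I(\varepsilon-)$ for all but countably many $\varepsilon$.

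By (5), the space $V:=\mathrm{span}\{f_x:x\in\Re^n\}\subset L^1(P)$ is finite-dimensional. Put

$$r_0:=\inf_{v\in V\setminus\{0\}}\big(-\log P\{v=0\}\big).$$

Convergence in $V$ implies almost sure convergence. Hence $v\mapsto P\{v=0\}$ is upper semicontinuous, and attains its maximum on the unit sphere of $V$ when $V\ne\{0\}$. Thus $r_0>0$ always. Since a nonzero polynomial vanishes only on a Lebesgue null set, $r_0=\infty$ if the entries of $(A,B,b)$ have a joint density. The same holds if they are polynomial functions of a random vector with a density.

We use the convexity of $H$ and three other standard facts [5, 7]. For $Q$-integrable $v$ and any event $S$,

$$\mathbb E_Qv\le H(Q)+\log\mathbb Ee^{v}, \tag{9}$$

$$Q(S)\log\frac1{P(S)}\le H(Q)+h(Q(S)), \tag{10}$$

where $h(s):=-s\log s-(1-s)\log(1-s)\le\log2$. Also, a law on $\Omega^N$ whose marginals all equal $Q$ has entropy at least $NH(Q)$ relative to $P^N$, with equality for $Q^N$.

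The next lemma is the conditioning argument of Csiszár [4].

**Lemma 2** *Let $S\subset\Omega^N$ be a permutation invariant event of positive probability. There is $Q\in\mathcal Q$ with $P^N(S)\le e^{-NH(Q)}$ and*

$$\mathbb E_Qv=\mathbb E\Big[\frac1N\sum_{i=1}^Nv(\omega^i)\,\Big|\,S\Big]\qquad(v\in L^1(P)).$$

*Proof* Let $Q$ be the common marginal of $P^N(\cdot\mid S)$. Its density is at most $1/P^N(S)$, so $Q\in\mathcal Q$. The conditional law has relative entropy $-\log P^N(S)$, which is therefore at least $NH(Q)$. □

Because $\Theta_Q$ need not be convex, a nearly optimal point can be far from every minimizer. We overcome this by subtracting a small multiple of $\Theta$, which favors points with large error. The next lemma shows that this costs arbitrarily little entropy.

**Lemma 3** *Let $0<r<r_0$ and $r'>r$. There is $\gamma>0$ such that, for every $Q\in\mathcal Q$ with $H(Q)\le r$, some $Q'\in\mathcal Q$ and $a>0$ satisfy*

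$$H(Q')\le r',\qquad a\,\Theta_{Q'}=\Theta_Q-\gamma\Theta.$$

*Proof* We first find $K$ such that

$$\mathbb E|v|\le K\,\mathbb E_Q|v|\qquad(v\in V,\ Q\in\mathcal Q,\ H(Q)\le r). \tag{11}$$

If there is no such $K$, there are $Q_k$ with $H(Q_k)\le r$ and $v_k\to v$ in $V$ with $\mathbb E|v|=1$ and $\mathbb E_{Q_k}|v_k|\to0$. For each $s>0$ we have $Q_k\{|v_k|\le s\}\to1$. Fatou's lemma and (10) give

$$P\{|v|\le s\}\ge\limsup_kP\{|v_k|\le s\}\ge e^{-r}.$$

Letting $s\downarrow0$ contradicts $r<r_0$.

By (11), $V$ embeds in $L^1(Q)$, and the functional $v\mapsto\mathbb Ev$ has norm at most $K$ there. The Hahn–Banach theorem gives a measurable $\psi$ with $|\psi|\le K$ and $\mathbb E_Q[\psi v]=\mathbb Ev$ on $V$. For $0<\gamma<1/K$ set

$$a:=1-\gamma\mathbb E_Q\psi,\qquad \rho:=(1-\gamma\psi)/a,\qquad dQ':=\rho\,dQ.$$

Then $Q'\in\mathcal Q$ and $a\Theta_{Q'}=\Theta_Q-\gamma\Theta$. Moreover, $1/\lambda\le\rho\le\lambda$ with $\lambda:=(1+\gamma K)/(1-\gamma K)$.

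Let $q:=dQ/dP$. Since $q\log q\ge-1/e$, we have $\mathbb E_Q|\log q|\le r+1$. Therefore

$$H(Q')=\mathbb E_Q[\rho\log\rho]+\mathbb E_Q[\rho\log q]\le\log\lambda+r+(\lambda-1)(r+1).$$

This is at most $r'$ for a small $\gamma$ that does not depend on $Q$. □

**Lemma 4** *Let $0<\varepsilon_1<\varepsilon_2$ and $0<r<\min\{I(\varepsilon_1),r_0\}$. There are $\tau>0$ and $R_0\ge1$ such that, whenever $N\ge1$, $R\ge R_0$ and $\Delta(y)\ge\varepsilon_2$,*

$$\mathrm{Prob}\{\Theta_{N,R}(y)\le\min\Theta_{N,R}+\tau\Delta(y)\}\le e^{-rN}.$$

*Proof* Choose $r<r_1<r_2<\min\{I(\varepsilon_1),r_0\}$. Take $\gamma$ from Lemma 3 for the pair $(r_1,r_2)$, and choose $\tau>0$ with $(1-2\tau/\gamma)\varepsilon_2>\varepsilon_1$.

Suppose the event has probability greater than $e^{-rN}$. Lemma 2 gives $Q$ with $H(Q)<r$. Put $\pi:=P\{g>R\}$ and $m:=Q\{g\le R\}$. If $\pi=0$ then $m=1$; otherwise (10) gives $(1-m)\log(1/\pi)\le r+\log2$. Thus $m\to1$ as $R\to\infty$, uniformly in $N$ and $y$. The law $Q_1:=Q(\cdot\mid g\le R)$ satisfies

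$$H(Q_1)\le\frac{r+\pi/e}{m}-\log m.$$

Hence we can fix $R_0$, independent of $N$ and $y$, so that $m\ge1/2$ and $H(Q_1)\le r_1$ for $R\ge R_0$.

Taking conditional expectations on the event and dividing by $m$ gives

$$\Theta_{Q_1}(y)\le\Theta_{Q_1}(x)+2\tau\Delta(y)\qquad\text{for all }x.$$

Apply Lemma 3 to $Q_1$, and let $x$ minimize the resulting $\Theta_{Q'}$. Then

$$\Theta_{Q_1}(x)-\gamma\Delta(x)\le\Theta_{Q_1}(y)-\gamma\Delta(y).$$

Adding these inequalities yields $\Delta(x)\ge(1-2\tau/\gamma)\Delta(y)>\varepsilon_1$. So $I(\varepsilon_1)\le H(Q')\le r_2$, a contradiction. □

We now pass from one point to all of $\Re^n$.

**Lemma 5** *Let $\varepsilon>0$ and $0<r<\min\{I(\varepsilon-),r_0\}$. There are $C$ and $R_0$ such that, for all $N\ge1$ and finite $R\ge R_0$, every minimizer $x$ of $\Theta_{N,R}$ satisfies $\Delta(x)<\varepsilon$ outside an event of probability at most*

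$$CN^2R^ne^{-rN}.$$

*Proof* Choose $\varepsilon/2<\varepsilon_1<\varepsilon_2<\varepsilon$ with $r<I(\varepsilon_1)$, and take $\tau,R_0$ from Lemma 4. Put $\kappa_1:=4\kappa(1+1/\varepsilon)$. Fix $\eta\in(0,1)$ such that

$$1-4L\kappa_1\eta\ge\varepsilon_2/\varepsilon,\qquad 8\kappa_1\eta^2\le\tau.$$

Put $M_*:=2^{N^2}$. By enlarging $C$, we may assume $N$ so large that $M_*^2\ge\kappa(1+\varepsilon)$.

For $M=1,2,4,\dots,M_*$, let $Y_M$ consist of the points of norm at most $2M$ in the lattice $\frac{\eta M}{R\sqrt n}\mathbb Z^n$. The union $Y$ of these sets has at most $(N^2+1)(5\sqrt nR/\eta)^n$ points.

Suppose that $\Theta_N(0)\le\eta^2M_*^2$ and that $\Theta_{N,R}$ has a minimizer $x$ with $\Delta(x)\ge\varepsilon$. By Lemma 1 we may take $x\in X$. We show that some $y\in Y$ with $\Delta(y)\ge\varepsilon_2$ realizes the event in Lemma 4.

If $\|x\|\le M_*$, put $z:=x$ and let $M$ be the least of $1,2,4,\dots$ with $\|x\|\le M$. Otherwise put $M:=M_*$ and $z:=Mx/\|x\|$. In both cases $z\in X$ and $\|z\|\le M\le2(1+\|z\|)$. Also $\Delta(z)\ge\varepsilon$, using (7) in the second case. By (7) again,

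$$M^2\le\kappa_1\Delta(z). \tag{12}$$

Round each nonzero coordinate of $z$ away from zero to the lattice. This gives $y\in Y_M$ with $J(y)=J(z)$ and $\|y-z\|\le\eta M/R$. By (4) and (12),

$$\Delta(y)\ge\Delta(z)-4L\eta M^2\ge\frac{\varepsilon_2}{\varepsilon}\Delta(z)\ge\max\{\varepsilon_2,\tfrac12\Delta(z)\}. \tag{13}$$

In the first case, $t\mapsto\Theta_{N,R}(x+t(y-x))$ is a quadratic polynomial on an open interval containing $[0,1]$, because the signs of the coordinates do not change there. Its derivative vanishes at $0$. Hence

$$\Theta_{N,R}(y)-\min\Theta_{N,R}\le R^2\|y-x\|^2\le\eta^2M^2.$$

In the second case, convexity along the ray through $x$ gives $\Theta_{N,R}(z)\le\Theta_{N,R}(0)\le\eta^2M^2$. Since $\sqrt{\Theta_{N,R}}$ is $R$-Lipschitz, $\Theta_{N,R}(y)\le4\eta^2M^2$. In both cases, (12) and (13) give

$$\Theta_{N,R}(y)-\min\Theta_{N,R}\le4\eta^2M^2\le\tau\Delta(y).$$

By Lemma 4 and Markov's inequality, the exceptional event has probability at most

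$$|Y|e^{-rN}+\Theta(0)\eta^{-2}4^{-N^2}\le CN^2R^ne^{-rN}.\qquad\square$$

**Theorem 2** *Let Assumption A hold and let $\varepsilon>0$.*

*(a) For every $0<r<\min\{I(\varepsilon-),r_0\}$ there is $D$ such that, for all $N$,*

$$\mathrm{Prob}\{\Delta(\hat x^N)\ge\varepsilon\}\le De^{-rN}.$$

*(b) If $p\ge2$ and $\mathbb Eg^p<\infty$, then for every such $r$ there is $D$ such that, for all $N$,*

$$\mathrm{Prob}\{\Delta(x^N)\ge\varepsilon\}\le D\exp\Big(-\frac p{p+n}\,rN\Big).$$

*(c) If $I(\varepsilon)<r_0$, every consistent method satisfies*

$$\liminf_{N\to\infty}\frac1N\log\mathrm{Prob}\{\Delta(T_N)>\varepsilon\}\ge-I(\varepsilon).$$

*Proof* For (a) and (b) it suffices to consider large $N$. Apply Lemma 5 with an exponent $r'$ satisfying $r<r'<\min\{I(\varepsilon-),r_0\}$. The choice $R=N$ proves (a).

For (b), take $R=e^{r'N/(p+n)}$. We have $\Theta_N=\Theta_{N,R}$ unless some $g(\omega^i)>R$. The failure probability is therefore at most

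$$N\,\mathbb E[g^p]R^{-p}+CN^2R^ne^{-r'N}=O\big(N^2e^{-pr'N/(p+n)}\big).$$

For (c) we combine Lemma 3 with Bahadur's change of measure [2]. Let $I(\varepsilon)<r<r'<r_0$. Choose $Q\in\mathcal Q$ with $H(Q)\le r$ such that $\Theta_Q$ has a minimizer $y$ with $\Delta(y)>\varepsilon$. Take $Q'$ from Lemma 3. Whenever $\Delta(x)\le\varepsilon$,

$$a\big(\Theta_{Q'}(x)-\Theta_{Q'}(y)\big)\ge\gamma(\Delta(y)-\varepsilon)>0.$$

By consistency, the events $S_N:=\{\Delta(T_N)>\varepsilon\}$ satisfy $(Q')^N(S_N)\to1$. Inequality (10) for the product measures gives

$$(Q')^N(S_N)\log\frac1{P^N(S_N)}\le Nr'+\log2.$$

Divide by $N$, let $N\to\infty$, and then let $r'\downarrow I(\varepsilon)$. □

**Remark 1** Suppose that $I(\varepsilon-)=I(\varepsilon)<r_0$. Theorems 1 and 2 give

$$\lim_{N\to\infty}\frac1N\log\mathrm{Prob}\{\Delta(\hat x^N)>\varepsilon\}=-I(\varepsilon).$$

Suppose also that $I(\varepsilon)>0$, and consider the sample size beyond which the failure probability stays below $\alpha$. As $\alpha\downarrow0$, it equals $(1+o(1))\log(1/\alpha)/I(\varepsilon)$ for trimmed SAA, and no consistent method needs asymptotically fewer samples. Ordinary SAA needs at most $1+n/p+o(1)$ times as many, where $p=2$ is always admissible.

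The entropy $I$ can also be expressed through moment generating functions. Let $\mathcal K_x\subset V$ be the closed convex cone generated by $\{f_y-f_x:y\in\Re^n\}$, and put

$$I^*(\varepsilon):=\inf_{x:\,\Delta(x)>\varepsilon}\ \sup_{v\in\mathcal K_x}\big(-\log\mathbb Ee^v\big).$$

**Lemma 6** *We have $I(\varepsilon)\ge I^*(\varepsilon)\ge\min\{I(\varepsilon),r_0\}$.*

*Proof* A point $x$ minimizes $\Theta_Q$ exactly when $\mathbb E_Qv\ge0$ on $\mathcal K_x$. So the first inequality follows from (9).

Clearly $I^*\ge0$. Let $\Delta(x)>\varepsilon$ and $0<r<\min\{I(\varepsilon),r_0\}$. The functionals $\mathbb E_Q$ on $V$, with $Q\in\mathcal Q$ and $H(Q)\le r$, form a convex set disjoint from the dual cone of $\mathcal K_x$. Separation in finite dimensions gives a nonzero $v\in\mathcal K_x$ with $\mathbb E_Qv\le0$ for all these $Q$. In particular, $\mathbb Ev\le0$. It remains to show that $\sup_{t\ge0}(-\log\mathbb Ee^{tv})\ge r$.

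If $v\le0$ almost surely, then $-\log\mathbb Ee^{tv}\to-\log P\{v=0\}\ge r_0$ as $t\to\infty$.

Otherwise, apply Lemma 2 to the event $\{\sum_iv(\omega^i)>0\}$. The resulting $Q$ has $\mathbb E_Qv>0$, hence $H(Q)>r$. The event therefore has probability at most $e^{-rN}$. Put $\Lambda^*(s):=\sup_{t\in\Re}(ts-\log\mathbb Ee^{tv})$. Cramér's lower bound, which needs no moment assumption [5, Theorem 2.2.3], states that

$$\liminf_N\frac1N\log\mathrm{Prob}\Big\{\sum_iv(\omega^i)>0\Big\}\ge-\inf_{s>0}\Lambda^*(s).$$

Thus $\Lambda^*\ge r$ on $(0,\infty)$. By Jensen's inequality, $\Lambda^*$ is finite at $\mathbb E[v\mid v>0]>0$, so convexity gives $\Lambda^*(0)\ge r$. Finally, $-\log\mathbb Ee^{tv}\le-t\mathbb Ev\le0$ for $t<0$. Hence the supremum defining $\Lambda^*(0)$ may be restricted to $t\ge0$. □

**Theorem 3** *Under Assumption A, the following statements are equivalent.*

*(a) The SAA solutions $x^N$ converge exponentially.*

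*(b) Some consistent method converges exponentially.*

*(c) $I(\varepsilon)>0$ for every $\varepsilon>0$.*

*(d) For every $\varepsilon>0$ there is $\lambda<1$ such that each $x$ with $\Delta(x)>\varepsilon$ admits $v\in\mathcal K_x$ with $\mathbb Ee^v\le\lambda$.*

*Proof* Recall that $r_0>0$. Theorem 1 shows that (a) implies (b), and Theorem 2(c) shows that (b) implies (c). Theorem 2(b) with $p=2$ shows that (c) implies (a). Lemma 6 gives the equivalence of (c) and (d). □

## 4 Sharpness of the Factor $p/(p+n)$

In the example below, one very large sample forces the SAA solution to a random location. Each individual location is much less likely than the union of all of them, and this accounts for the whole loss in Theorem 2(b).

**Theorem 4** *Let $n\ge2$, $p\ge2$ and $a>p/(p+n)$. There are $\varepsilon>0$ and a SAVE satisfying Assumption A, with $\mathbb Eg^p<\infty$, $r_0=\infty$ and $0<I(\varepsilon-)<\infty$, such that*

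$$\mathrm{Prob}\{\Delta(x^N)>\varepsilon\}\ge e^{-aI(\varepsilon-)N}\qquad\text{for all large }N.$$

*Proof* Fix $\delta>0$, sufficiently small in terms of $n,p,a$. We then choose $\nu>0$ small and an integer $k_0$ large, both depending on $\delta$.

*Step 1: the construction.* Let $\mathbf 1$ be the vector of ones, $\bar x:=\mathbf 1^Tx/n$ and $\ell(x):=\mathbf 1^Tx^-/n$. Define

$$F_0(x):=n^{-1/2}(1+\bar x)\mathbf 1+\delta^{-1}(x-\bar x\mathbf 1),$$

$$\phi(x):=\|F_0(x)\|^2=(1+\bar x)^2+\delta^{-2}\|x-\bar x\mathbf 1\|^2\ge\|x+\mathbf 1\|^2/n.$$

For $\theta\in[\delta^2,2\delta^2]^n$, let $\zeta(\theta)$ be the unit vector in the direction $(\theta_2,-\theta_1,0,\dots,0)^T$, so that $\zeta(\theta)\perp\theta$. For integers $k\ge k_0$ put

$$F_{k,\theta}(x):=e^k\big(x^+-(1-\ell(x))\theta\big)+\sqrt k\,\ell(x)\zeta(\theta).$$

All these maps have the form $Ax+B|x|-b$.

A sample has type $k\ge k_0$ with probability $\pi_k:=k^{-2}e^{-pk}$. It then uses $F_{k,\theta}$, with $\theta$ uniform on the cube. With the remaining probability it has type $0$ and uses $F_0$. Finally, add an independent uniform variable on $[-\nu,\nu]$ to every entry of $A,B,b$.

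The data have a density, so $r_0=\infty$. Data of type $k$ have size $O(e^k)$, so $\mathbb E[(g+\|b\|)^p]<\infty$. The total contribution of the types $k\ge k_0$ to the second moments tends to zero as $k_0\to\infty$. For small $\nu$ and large $k_0$, we therefore have, for all $x$,

$$|\Theta(x)-\phi(x)|\le\delta^2(1+\phi(x)),\qquad |f_x-\phi(x)|\le\delta^2(1+\phi(x))\ \text{ on type }0. \tag{14}$$

We also arrange that the added noise changes $F(x,\omega)$ by at most $1$ in norm on the bounded set $\mathcal D:=\{\phi\le2(p+n)\}$.

Since $\phi(-\mathbf 1)=0$, (14) gives $|\Delta-\phi|\le2\delta^2(1+\phi)$. Put $\varepsilon:=1-4\delta$.

*Step 2: the failure probability.* If $\Delta(x)\le\varepsilon$, then $\phi(x)\le1-3\delta$. Hence $\bar x\le-3\delta/2$ and $|x_j-\bar x|\le\delta$ for all $j$, so $x^+=0$. Uniformly in such $x$ and in $\theta$, as $k\to\infty$,

$$\|F_{k,\theta}(x)\|^2=e^{2k}\|\theta\|^2(1-\ell(x))^2+k\ell(x)^2\ge\big(k^{-1}+e^{-2k}\|\theta\|^{-2}\big)^{-1}=(1-o(1))k.$$

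Condition on the first sample having type $k=\lceil(1+\delta)N\rceil$, and let $\theta$ be its parameter. Then $\Theta_N(x)\ge1+\delta-o(1)$ whenever $\Delta(x)\le\varepsilon$.

On the other hand, $\phi(\theta)\le(1+2\delta^2)^2+n\delta^2$, so $\theta\in\mathcal D$ and $\Theta(\theta)\le1+\delta/2$. Since $F_{k,\theta}(\theta)=0$, we have $f_\theta(\omega^1)\le1$. Applying (8) to the other $N-1$ samples shows that $\Theta_N(\theta)\le1+3\delta/4$ with conditional probability tending to one. Consequently, for large $N$,

$$\mathrm{Prob}\{\Delta(x^N)>\varepsilon\}\ge\pi_k/2\ge e^{-p(1+2\delta)N}. \tag{15}$$

*Step 3: the entropy.* Let $\Delta(x)>1-5\delta$, so that $\phi(x)\ge1-6\delta$. Put $v:=f_{-\mathbf 1}-f_x\in\mathcal K_x$. By (14) and $F_{k,\theta}(-\mathbf 1)=\sqrt k\,\zeta(\theta)$,

$$v\le-(1-\delta)\phi(x)\ \text{ on type }0,\qquad v\le(\sqrt k+1)^2\le(1+\delta)k\ \text{ on type }k.$$

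Take $t:=1$ if $x\notin\mathcal D$, and $t:=(1-2\delta)(p+n)$ if $x\in\mathcal D$. In either case, type $0$ contributes at most $e^{-(1-9\delta)(p+n)}$ to $\mathbb Ee^{tv}$. Put $\eta:=1/(4(p+n))$. We bound the contribution of the other types in three cases.

If $x\notin\mathcal D$, it is at most $\sum_{k\ge k_0}\pi_ke^{(1+\delta)k}$.

Suppose $x\in\mathcal D$ and $|1-\ell(x)|<\eta$. Some coordinate of $x$ is at most $-1/2$, and all coordinates lie within $\delta\sqrt{2(p+n)}$ of $\bar x$. Thus $x^+=0$ and $\|F_{k,\theta}(x)\|\ge(1-\eta)\sqrt k$. For large $k_0$,

$$v\le(\sqrt k+1)^2-\big((1-\eta)\sqrt k-1\big)^2\le4\eta k.$$

The contribution is at most $\sum_{k\ge k_0}\pi_ke^k$.

Suppose $x\in\mathcal D$ and $|1-\ell(x)|\ge\eta$. On type $k$, the inequality $v>0$ forces $\|F_{k,\theta}(x)\|\le\sqrt k+2$. Hence $\theta$ lies within $C\sqrt ke^{-k}$ of the fixed point $x^+/(1-\ell(x))$. This has conditional probability at most $C'k^{n/2}e^{-nk}$, where $C,C'$ depend only on $n,p,\delta$. Since $t(1+\delta)\le(1-\delta)(p+n)$, the contribution is at most

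$$\sum_{k\ge k_0}\big(\pi_k+C'k^{n/2}e^{-\delta(p+n)k}\big).$$

All three bounds are independent of $x$ and tend to zero as $k_0\to\infty$. For large $k_0$, therefore, $\mathbb Ee^{tv}\le e^{-(1-10\delta)(p+n)}$. Lemma 6 gives

$$I(\varepsilon-)\ge I(1-5\delta)\ge(1-10\delta)(p+n).$$

This left limit is finite by (15) and Theorem 2(b). For small $\delta$ we have $p(1+2\delta)\le a(1-10\delta)(p+n)$, and (15) proves the claim. □

## 5 A Class of SAVE with Sub-Gaussian Matrices

When $A$ and $B$ are sub-Gaussian, the criterion of Theorem 3 can be read off from the variables

$$U_j:=c_j^Tb,\qquad j=1,\dots,2n.$$

We say that $W$ has a *light right tail* if $\mathbb Ee^{tW}<\infty$ for some $t>0$.

**Theorem 5** *Let Assumption A hold, and let $g^2$ have a light right tail. Then $x^N$ converges exponentially if and only if both of the following hold.*

*(T1) Every $U_j$ has a light right tail.*

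*(T2) There is a minimizer $x^*$ of $\Theta$ such that $-U_j$ has a light right tail for every $j\in J(x^*)$.*

*Suppose that (T1) and (T2) hold and that every $U_j$ has finite variance, as is the case when $A$ and $B$ are bounded. Then there are $D,\beta>0$ such that*

$$\mathrm{Prob}\{\Delta(x^N)\ge\varepsilon\}\le De^{-\beta N\min\{\varepsilon,1\}}\qquad(N\ge1,\ \varepsilon>0). \tag{16}$$

*Proof* Let $G:=(c_i^Tc_j)_{i,j}$ and $u:=u(x)$. Then $f_x=u^TGu-2U^Tu+\|b\|^2$ and $|G_{ij}|\le g^2$.

*Necessity.* By (9), if $W$ is one of $g^2,U_1,\dots,U_{2n}$ and has a light right tail, then $\mathbb E_QW$ is bounded above over $Q\in\mathcal Q$ with $H(Q)\le1$.

If instead an integrable $W$ has no light right tail, there are $s_k\ge k$ with $P\{W>s_k\}\ge e^{-s_k/k^2}$. The laws

$$Q_k:=(1-k/s_k)P+(k/s_k)P(\cdot\mid W>s_k) \tag{17}$$

belong to $\mathcal Q$. They satisfy $H(Q_k)\le1/k$ by convexity, and $\mathbb E_{Q_k}W\ge k-\mathbb E|W|$.

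If $x$ minimizes $\Theta_Q$, differentiation in its nonzero coordinates gives $\mathbb E_QU_j=\mathbb E_Q(Gu)_j$ for $j\in J(x)$. Hence

$$|\mathbb E_QU_j|\le\|x\|\,\mathbb E_Qg^2\quad(j\in J(x)),\qquad \Theta_Q(x)-\Theta_Q(0)\ge-\|x\|^2\,\mathbb E_Qg^2. \tag{18}$$

Suppose (T1) fails for some $j$. Use (17) with $W=U_j$, and let $x_k\in X$ minimize $\Theta_{Q_k}$. At the point $y$ for which $u(y)$ is the $j$th unit vector, $\Theta_{Q_k}(y)-\Theta_{Q_k}(0)\to-\infty$. By (18), $\|x_k\|\to\infty$. By (7), $\Delta(x_k)\to\infty$, so $I\equiv0$.

Suppose (T1) holds and (T2) fails. For each of the finitely many minimizers $\tilde x\in X$ of $\Theta$, select $j\in J(\tilde x)$ such that $-U_j$ has no light right tail. Let $Q_k$ be the average of the corresponding laws (17) with $W=-U_j$. Then $H(Q_k)\le1/k$, and (T1) ensures that $\mathbb E_{Q_k}U_j\to-\infty$ for every selected $j$.

Let $x_k\in X$ minimize $\Theta_{Q_k}$. If $\liminf_k\Delta(x_k)=0$, then by (7) a subsequence converges to some minimizer $\tilde x\in X$. Along it, the index selected for $\tilde x$ eventually lies in $J(x_k)$, which contradicts (18). Hence $I(\varepsilon)=0$ for small $\varepsilon$.

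In both cases, Theorem 3 excludes exponential convergence.

*Sufficiency.* Put

$$Z:=\frac1N\sum_iG(\omega^i)-\mathbb EG,\qquad w:=\frac1N\sum_iU(\omega^i)-\mathbb EU.$$

For $0<\eta\le1$, let $S_\eta$ be the event that $\|Z\|\le\eta$, that $w_j\le\eta$ for all $j$, and that $w_j\ge-\eta$ for $j\in J(x^*)$. Chernoff's inequality gives $\mathrm{Prob}(S_\eta^c)\le De^{-\beta_\eta N}$, with $\beta_\eta>0$ and $D$ depending only on $n$.

With finite variances, $\beta_\eta$ can be taken proportional to $\eta^2$. Indeed, a centered $W$ with finite variance and a light right tail satisfies

$$\mathbb Ee^{tW}\le1+\tfrac12t^2\,\mathbb E[W^2e^{t_0W^+}]<\infty\qquad(0\le t\le t_0)$$

for some $t_0>0$.

It now suffices to find $C$ and $\eta_0$ such that $\Delta(x^N)\le C\eta^2$ on $S_\eta$ for all $\eta\le\eta_0$. Below, $C$ denotes constants independent of $N$ and $\eta$.

Let $x\in X$ minimize $\Theta_N$. For any minimizer $\tilde x$ of $\Theta$, with $\tilde u:=u(\tilde x)$, the inequality $\Theta_N(x)\le\Theta_N(\tilde x)$ reads

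$$\Delta(x)\le2w^T(u-\tilde u)-(u-\tilde u)^TZ(u+\tilde u). \tag{19}$$

First take $\tilde x=x^*$. On $S_\eta$ we obtain $\Delta(x)+2\sum_jw_j^-u_j\le C\eta(1+\|x\|)^2$. By (7), for small $\eta_0$,

$$\Delta(x)+\sum_jw_j^-u_j\le C\eta. \tag{20}$$

Choose $\rho>0$ so that every nonzero coordinate of every minimizer of $\Theta$ in $X$ has absolute value at least $2\rho$. For small $\eta_0$, (20) and Lemma 1 place $x$ within distance $\rho$ of such a minimizer $\tilde x$. Then $J(\tilde x)\subset J(x)$, and $u_j\ge\rho$ for $j\in J(\tilde x)$. By (20), $|w_j|\le C\eta$ for these $j$. For all other $j$, we have $u_j-\tilde u_j\ge0$ and $w_j\le\eta$. Using (19) with this $\tilde x$ gives

$$\Delta(x)\le C\eta\|u-\tilde u\|.$$

On the segment from $\tilde x$ to $x$, the function $\Theta$ is quadratic with nonnegative initial slope. Hence (6) gives $\Delta(x)\ge\mu\|u-\tilde u\|^2$. The last two inequalities imply $\Delta(x)\le C\eta^2$. By Lemma 1, this holds for every minimizer of $\Theta_N$. □

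**Remark 2** Continuous data on a compact support are bounded, so (16) holds under the hypotheses of [18, Theorem 5], even without an $R_0$ pair. For a fixed problem, $O(\varepsilon^{-1}\log(1/\alpha))$ samples then give an $\varepsilon$-optimal point with probability at least $1-\alpha$, for $\varepsilon\le1$ and $\alpha\le1/2$. The bound in [18] is $O(\varepsilon^{-2}(n\log(1/\varepsilon)+\log(1/\alpha)))$. Our constant depends on the problem, including its dimension.

**Example 1** Let $n=1$ and $F(x,\omega)=|x|-b(\omega)$ with $\mathbb Eb^2<\infty$. Here $U_1=U_2=b$, and the minimizers satisfy $|x^*|=\max\{\mathbb Eb,0\}$. If $\mathbb Eb>0$, SAA converges exponentially exactly when both tails of $b$ are light. If $\mathbb Eb\le0$, only the right tail matters.

## 6 Conclusions

Under finite second moments alone, we have characterized exponential convergence of SAA for the ERM formulation of SAVE. Below the threshold $r_0$, and outside a countable set of tolerances, trimmed SAA has the best exponent among consistent methods. Ordinary SAA retains at least the fraction $p/(p+n)$ of that exponent under a $p$th moment condition on the matrices, and this fraction is sharp for $n\ge2$. For sub-Gaussian matrices the criterion is an explicit tail condition.

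The results concern global minimizers and count samples, not arithmetic operations. We have not determined the exact exponent when $r_0$ is finite and $I(\varepsilon)\ge r_0$; the criterion of Theorem 3 has no such restriction.
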